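# Real Robust PCA Is Ill-Posed with Positive Probability: an Extrapolation Lens

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA and least-squares matrix completion can fail to have a solution, because their feasible sets are not closed. The known failures form a set of measure zero, and over the complex numbers almost every input has a solution. We determine whether the same holds for real data. In rank one it does, for every sparsity level and observation pattern. In every rank $r\ge2$ it does not. If $\min(m,n)\ge r+47$ and $46^2\le s\le(m-r-1)(n-r-1)$, then an open set of real $m\times n$ matrices has no best approximation by a matrix of rank at most $r$ plus an $s$-sparse matrix. The same holds for completion with a suitable set of $s$ missing entries. Even when the model is correct and the noise is Gaussian, the failure probability can exceed any constant below $1/2$. The proof builds a cusp at which the low-rank component diverges. It then excludes all competing outlier supports by a Jacobian-rank principle from the theory of extrapolation under sparse shifts.

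## 1 Introduction

Robust PCA explains a data matrix by a low-dimensional mechanism and a limited number of arbitrarily large corruptions [1, 2]. Given $Y\in\mathbb R^{m\times n}$, it asks for a minimizer of

$$\|Y-L-S\|_F\quad\text{subject to}\quad \operatorname{rank}L\le r,\ \ \|S\|_0\le s. \tag{1}$$

For example, $L$ may be the background of a video and $S$ its moving objects. If the support of $S$ is prescribed, (1) becomes least-squares matrix completion.

Neither problem always has a minimizer [3, 4, 5]. In the known examples, however, $Y$ is an infeasible limit of feasible matrices. Such inputs form a null set, which noisy data avoid almost surely. The statistically relevant question is therefore:

> *Do real Robust PCA and real matrix completion have a solution for almost every input?*

The neighboring results point in opposite directions. For real tensors of order three, best low-rank approximations fail to exist on an open set [6]. For complex matrices and tensors, Qi, Michałek and Lim [7] prove almost sure existence in both of our problems. To our knowledge, the case of real matrices has remained open.

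We approach it through an idea of Kong et al. [8] on out-of-support samples. They show that the coordinates affected by a sparse shift can be identified however large the shift is, provided that the unaffected coordinates are tied together by dependencies among the rows of a Jacobian. We carry this principle to shifts of infinite size. This is needed because (1) optimizes over the support, so an input that is bad for one support could be rescued by another.

We make three contributions.

- We prove almost sure existence in rank one, with no condition on the sparsity or the pattern (Theorem 4.1).
- We give conditions under which a cusp for one support produces an open set of inputs without a solution over all supports (Theorem 4.3).
- We realize these conditions in every rank $2\le r\le\min(m,n)-47$, for all but $O(m+n)$ of the nontrivial sparsity levels $s<(m-r)(n-r)$ (Theorem 4.4).

## 2 Related Work

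**Existence of best approximations.** Gillis and Glineur [3] give a $2\times2$ rank-one completion problem with no minimizer. Kumar et al. [4] show that matrix rigidity is not lower semicontinuous. Tanner, Thompson and Vary [5] prove non-closedness for infinite families of parameters and exhibit diverging algorithms, without claiming that the divergence is generic. Non-closedness does not decide our question, since it also occurs in rank one and over $\mathbb C$, where solutions exist almost surely. The observation that a real cusp can be the nearest point for an open set of inputs appears in [7]. Bernstein, Blekherman and Sinn [9] show that a real pattern can have several typical completion ranks. That concerns exact fits, and does not say whether the best inexact fit is attained.

**Identification through Jacobian ranks.** The mechanistic dependence condition of Kong et al. [8] builds on Brady et al. [10]. We use it for partitions that split off a single coordinate. In that form it parallels redundant rigidity [11], and Jacobian ranks are a standard tool in matrix completion [12, 13]. Our construction borrows two devices from rigidity theory, namely hinged rigid bodies and coning. It is similar in spirit to the cusp mechanism of Connelly and Servatius [14].

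## 3 Best Approximation and Support Identification

Let $\mathcal D_r$ be the set of real $m\times n$ matrices of rank at most $r$. It has dimension $d=r(m+n-r)$. For $T\subset[m]\times[n]$, let $\mathbb R^T$ be the space of matrices supported on $T$, and put

$$\mathcal A_T=\mathcal D_r+\mathbb R^T,\qquad \mathrm{LS}(r,s)=\bigcup_{|T|\le s}\mathcal A_T .$$

**Definition 3.1 (Solvability).** A matrix $Y$ is *solvable* for a set $\mathcal A$ if $\inf_{X\in\mathcal A}\|Y-X\|_F$ is attained, and *unsolvable* otherwise.

Problem (1) has a minimizer exactly when $Y$ is solvable for $\mathrm{LS}(r,s)$. Completion with missing entries $T$ has one exactly when $Y$ is solvable for $\mathcal A_T$.

**Solvability and identifiability.** Suppose that $z$ is a limit point of $\mathcal A_T$ near which $\mathrm{LS}(r,s)$ coincides with $\mathcal A_T$. For inputs near $z$, Robust PCA is then a completion problem. Our task is to find a point $z\notin\mathcal A_T$ that identifies the support in this sense, and near which completion fails on an open set.

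## 4 Existence and Non-existence Guarantees

**Notations.** We write $\Omega$ for the complement of $T$, and $X_\Omega$ or $\pi_\Omega X$ for the entries of $X$ in $\Omega$. The Jacobian of a map $f$ is $J_f$, and $[J_f]_I$ consists of its rows indexed by $I$. Norms and inner products are Frobenius. Dimensions are those of semialgebraic sets.

### 4.1 Rank One

**Understanding the problem.** A sequence of rank-one matrices degenerates when groups of rows and columns move to different scales. The ratio of two adjacent scales can be given either sign. Every infeasible limit point therefore lies on an additional line of limit points, and a generic residual is not orthogonal to that line.

**Theorem 4.1 (Existence in Rank One).** *Let $r=1$. For all $m,n,T$ and $s$, almost every $Y\in\mathbb R^{m\times n}$ is solvable for $\mathcal A_T$ and for $\mathrm{LS}(1,s)$.*

**Proof sketch.** We sort the limit points by their zero patterns. For each pattern, the additional line costs the set of possible inputs one dimension. Appendix A1 has the details.

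### 4.2 Higher Ranks

**Understanding the problem.** Consider the plane curve $(t^{-2},t^{-3})$. It approaches the origin from the right for both signs of $t$, so no point with negative first coordinate near the horizontal axis has a nearest point on it. We need this behavior in every observed entry at once, and it must persist when the data are perturbed.

**Our approach.** We look for rank-$r$ matrices that depend on $d-1$ bounded parameters $\theta$ and one diverging parameter $t=1/\varepsilon$, and whose observed entries have no term linear in $\varepsilon$.

**Additional notations.** Let $\Theta\subset\mathbb R^{d-1}$ be nonempty and Zariski open. Let $f:\Theta\to\mathbb R^\Omega$ be a rational map without poles, and let $g$ be an $\mathbb R^\Omega$-valued analytic map near $\Theta\times\{0\}$. Put

$$\Phi(\theta,\varepsilon)=f(\theta)+\varepsilon^2g(\theta,\varepsilon).$$

**Assumption 4.2 (Cusp Conditions).** For every $\theta_0\in\Theta$:

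i. [Feasibility]: $\Phi(\theta,\varepsilon)\in\pi_\Omega\mathcal D_r$ for all $(\theta,\varepsilon)$ near $(\theta_0,0)$ with $\varepsilon\neq0$.

ii. [Exhaustiveness]: If $L_\ell\in\mathcal D_r$ and $(L_\ell)_\Omega\to f(\theta_0)$, then for large $\ell$ we have $(L_\ell)_\Omega=\Phi(\theta_\ell,\varepsilon_\ell)$, with $\varepsilon_\ell\ne0$ and $(\theta_\ell,\varepsilon_\ell)\to(\theta_0,0)$.

iii. [Transversality]: The matrix $[\,J_f(\theta_0)\ \ g(\theta_0,0)\,]$ has rank $d$.

iv. [Mechanistic Dependence]: For each $e\in\Omega$, we have $\operatorname{rank}[J_f(\theta_0)]_{\Omega\setminus e}=d-1$ and $\dim\pi_{\Omega\setminus e}\mathcal D_r=d$.

**Discussion on the conditions.** Conditions i–iii describe a cuspidal edge that is approached but never reached. Condition iv is adapted from [8]. It says that no clean entry can move independently of the others, either in the model or along the edge. A competing support gains nothing by declaring such an entry corrupted.

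**Theorem 4.3 (Non-existence under the Cusp Conditions).** *Suppose that $T$ satisfies Assumption 4.2 and $|T|=s$. Let $\mathcal B$ be the set of matrices that are unsolvable for both $\mathcal A_T$ and $\mathrm{LS}(r,s)$. Then $\mathcal B$ has nonempty interior. Moreover, if $N$ has independent standard Gaussian entries, then for every $\eta>0$ there is $X\in\mathcal A_T$ with*

$$\Pr(X+N\in\mathcal B)\ge\tfrac12-\eta .$$

**Proof sketch.** Condition iv shows that no competing support approaches a generic point of the edge. Half of all noise directions point behind the edge. For these directions, every nearby feasible point is strictly improved by setting $\varepsilon=0$. See Appendix A2.

**Theorem 4.4 (Non-existence in Every Rank above One).** *Let $r\ge2$, $\min(m,n)\ge r+47$, and*

$$46^2\le s\le(m-r-1)(n-r-1).$$

*Then some $T$ with $|T|=s$ satisfies Assumption 4.2. In particular, Robust PCA with parameters $(r,s)$ and rank-$r$ completion with missing entries $T$ both have no solution on a nonempty open set of real inputs.*

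**Proof sketch.** In rank two, we join small, fully observed blocks so that their entries leave a single free variable $t$. A recursion creates rows that grow like $t,t,t^2,t^3,t^5$. The last two dominate the others by a factor $t^2$, which removes all terms of order $1/t$. We do the same for columns, and raise the rank by adding fully observed rows and columns. See Appendix A3.

### 4.3 Implications for Practical Algorithms

**Divergence.** For an unsolvable input, every minimizing sequence has $\|L_\ell\|\to\infty$, since a bounded subsequence would yield a minimizer. Norm-penalized solutions therefore diverge as the penalty vanishes. In the interior of $\mathcal B$, a small random perturbation of the data does not help.

**Scale.** Failure with positive probability occurs with just $46^2=2116$ outliers or missing entries, however large the matrix is. For completion, the probability can even approach one. A pattern that observes only $k$ diagonal copies of $\Omega$ splits into independent problems, so it can fail with probability at least $1-(\frac12+\eta)^k$.

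## 5 Conclusion and Limitations

The almost sure existence theorem for complex Robust PCA and matrix completion extends to real data in rank one and fails in every higher rank. The obstruction is a cusp at infinity, and Jacobian dependence prevents other supports from hiding it.

**Limitations:** For $r\ge2$, we do not decide the cases $s<46^2$, the $m+n-2r-2$ largest nontrivial values of $s$, or $\min(m,n)<r+47$. The constants are not optimized. Our supports are designed rather than random, and the diverging components are concentrated on few rows and columns. The results therefore do not conflict with recovery guarantees for incoherent matrices.

# Appendix

## A1 Proof for Theorem 4.1

The set $\mathrm{LS}(1,s)$ is a finite union of sets $\mathcal A_T$, so it suffices to treat one $T$. Let $\mathcal M=\pi_\Omega\mathcal D_1$. We show that the set of $y\in\mathbb R^\Omega$ having a nearest point $z$ in $\overline{\mathcal M}$ with $z\notin\mathcal M$ is null.

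**Step 1: limit points.** Write $z_{ij}=\lim_\ell u_i^\ell v_j^\ell$. Form the bipartite graph on rows and columns whose edges are the nonzero entries of $z$. Let $C_1,C_2,\dots$ be its components that contain an edge. Fix a root row in each $C_a$, and let $\lambda_a^\ell$ be the value of $u^\ell$ there.

By induction along edges, $u_i^\ell/\lambda_a^\ell$ and $\lambda_a^\ell v_j^\ell$ converge to nonzero limits $u_i,v_j$ for $i,j\in C_a$. Hence $z=Z(u,v)$, where $Z_{ij}=u_iv_j$ if $i$ and $j$ lie in the same $C_a$, and $Z_{ij}=0$ otherwise.

Let $(u,v)$ range over all nonzero values with $u=1$ at the roots, and let $k$ be the number of these parameters. Then $Z$ is an immersion, because the parameters can be read off along spanning trees.

For $a\ne b$, draw an arc $a\to b$ if some $(i,j)\in\Omega$ has $i\in C_a$ and $j\in C_b$. Then $z_{ij}=0$ forces $\lambda_a^\ell/\lambda_b^\ell\to0$, so the digraph is acyclic. It has at least one arc. Otherwise, assigning zero to the isolated vertices would show $z\in\mathcal M$.

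**Step 2: an additional line.** Choose an arc $a\to b$ whose endpoints are closest in a topological order. No longer directed path joins $a$ to $b$, so contracting this arc leaves an acyclic digraph. Hence there are integers $h_c$ with $h_a=h_b$ and $h_c>h_{c'}$ for every other arc $c\to c'$.

Fix $\tau\neq0$. Put $\lambda_a=\tau\delta^{h_a}$, and $\lambda_c=\delta^{h_c}$ for $c\ne a$. Use the factors $\lambda_cu_i$ and $v_j/\lambda_c$ on $C_c$, and zero on isolated vertices. Letting $\delta\to0$ gives

$$Z(u,v)+\tau W(u,v)\in\overline{\mathcal M}.$$

Here $W_{ij}=u_iv_j$ for $(i,j)\in\Omega$ with $i\in C_a$ and $j\in C_b$, and $W_{ij}=0$ otherwise. The inclusion holds for all $(u,v)$, and by closedness for all real $\tau$.

**Step 3: dimension count.** The vector $W$ is nonzero and supported where $Z$ vanishes identically. By optimality, $y-z$ is orthogonal to the $(k+1)$-dimensional space $\operatorname{im}J_Z+\mathbb RW$. So $y$ lies in a smooth image of a vector bundle of total dimension $k+(|\Omega|-k-1)<|\Omega|$. This image is null, and there are only finitely many possible graphs. ∎

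## A2 Proof for Theorem 4.3

We use three standard facts [15, Chapter 2]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible real algebraic set has smaller dimension.

Let $\Sigma=f(\Theta)\times\mathbb R^T\subset\mathbb R^{m\times n}$.

**Lemma A1 (Support identification at infinity).** *There is $z\in\Sigma$ with a neighborhood in which $\mathrm{LS}(r,s)$ coincides with $\mathcal A_T$.*

*Proof.* Supports contained in $T$ contribute only subsets of $\mathcal A_T$. So let $|T'|\le s$ and $e\in T'\setminus T$. Let $\mathcal Z_{T'}$ be the Zariski closure of $\mathcal A_{T'}$. It is irreducible, because $\mathcal A_{T'}$ is a polynomial image of a Euclidean space. It is invariant under translation by $\mathbb R^{T'}$ and has dimension at most $d+s$.

Suppose that $\Sigma\subset\mathcal Z_{T'}$. Then $\mathcal Z_{T'}$ contains

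$$\Sigma+\mathbb R^{\{e\}}=\pi_{\Omega\setminus e}f(\Theta)\times\mathbb R^{T\cup\{e\}}.$$

By the first part of condition iv, this set has dimension $(d-1)+(s+1)=d+s$. It is therefore Zariski dense in $\mathcal Z_{T'}$, and so $\mathcal Z_{T'}$ is invariant under $\mathbb R^{T\cup\{e\}}$.

Since $\mathcal Z_{T'}$ contains $\mathcal D_r$, it then contains $\mathcal A_{T\cup\{e\}}$. By the second part of condition iv, that set has dimension $d+s+1$, a contradiction.

The set $\Sigma$ is irreducible, being a regular image of $\Theta\times\mathbb R^T$. Hence it is not covered by the finitely many sets $\mathcal Z_{T'}$. These sets are closed, so any $z\in\Sigma$ outside their union has the required property. ∎

*Proof for Theorem 4.3.* Write $\xi=(\theta,\sigma)\in\Theta\times\mathbb R^T$, $\bar f(\xi)=(f(\theta),\sigma)$ and $\bar g=(g,0)$. Let $z=\bar f(\xi_0)$ be given by Lemma A1. Let $Q$ be the orthogonal projection onto $\operatorname{im}J_{\bar f}(\xi_0)$, and put

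$$g_0=\bar g(\theta_0,0),\qquad h=(I-Q)g_0 .$$

By condition iii, $h\ne0$. By condition i, $\Sigma\subset\overline{\mathcal A_T}$.

**Step 1.** We claim that if $\langle N,h\rangle<0$, then $z+\rho N\in\mathcal B$ for all small $\rho>0$.

Let $\mathcal A$ be either $\mathcal A_T$ or $\mathrm{LS}(r,s)$. Suppose that $Y_\ell=z+\rho_\ell N$ has a nearest point $X_\ell\in\mathcal A$ along a sequence $\rho_\ell\downarrow0$. Then $X_\ell$ is at least as close to $Y_\ell$ as every point of $\Sigma$. In particular, $\|X_\ell-z\|\le2\rho_\ell\|N\|$.

By Lemma A1 and condition ii, for large $\ell$,

$$X_\ell=\bar f(\xi_\ell)+\varepsilon_\ell^2g_\ell,\qquad \xi_\ell\to\xi_0,\quad 0\ne\varepsilon_\ell\to0,\quad g_\ell\to g_0 .$$

Thus $X_\ell-z=(J_{\bar f}(\xi_0)+o(1))(\xi_\ell-\xi_0)+\varepsilon_\ell^2(g_0+o(1))$. Condition iii gives $\|\xi_\ell-\xi_0\|+\varepsilon_\ell^2=O(\rho_\ell)$. Along a subsequence,

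$$(\bar f(\xi_\ell)-z)/\rho_\ell\to w\in\operatorname{im}Q,\qquad \varepsilon_\ell^2/\rho_\ell\to\kappa\ge0 .$$

Compare $X_\ell$ with $\bar f(\xi_0+\rho_\ell\zeta)\in\Sigma$, where $J_{\bar f}(\xi_0)\zeta=QN$. In the limit we obtain $\|N-w-\kappa g_0\|^2\le\|(I-Q)N\|^2$, that is,

$$\|QN-w-\kappa Qg_0\|^2-2\kappa\langle N,h\rangle+\kappa^2\|h\|^2\le0 .$$

Each of the three terms is nonnegative, so $\kappa=0$ and $w=QN$. Consequently

$$\rho_\ell^{-1}\langle Y_\ell-\bar f(\xi_\ell),g_\ell\rangle\to\langle(I-Q)N,g_0\rangle=\langle N,h\rangle<0 .$$

For large $\ell$, it follows that

$$\|Y_\ell-X_\ell\|^2-\|Y_\ell-\bar f(\xi_\ell)\|^2=-2\varepsilon_\ell^2\langle Y_\ell-\bar f(\xi_\ell),g_\ell\rangle+\varepsilon_\ell^4\|g_\ell\|^2>0 .$$

This contradicts the optimality of $X_\ell$ and proves the claim.

**Step 2.** The set $\mathcal B$ is semialgebraic and invariant under positive scaling. For Gaussian $N$, Step 1 and Fatou's lemma give

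$$\liminf_{\rho\downarrow0}\Pr(z+\rho N\in\mathcal B)\ge\tfrac12 .$$

A semialgebraic set of positive measure has nonempty interior, which proves the first assertion.

Now fix $\rho$ for which this probability exceeds $\frac12-\frac\eta2$. Choose $X'\in\mathcal A_T$ so close to $z$ that the laws of $X'+\rho N$ and $z+\rho N$ are within $\eta/2$ in total variation. Then $X=X'/\rho$ proves the second assertion. ∎

## A3 Proof for Theorem 4.4

Steps 1–4 treat $r=2$, so that $m,n\ge49$. Steps 5 and 6 treat all $r\ge2$.

We describe a rank-two matrix by assigning a row vector $u\in\mathbb R^{1\times2}$ to each row and a column vector $v\in\mathbb R^{2\times1}$ to each column. The corresponding entry is $uv$. All vectors are rational functions of a variable $t$ and parameters $\theta$. *Constant* means independent of $t$.

### Step 1: the construction

**Blocks.** Let $b,b'$ be existing rows, and let $[b;b']$ be the $2\times2$ matrix that they form. The *block on $(b,b')$* is the $3\times3$ submatrix given by

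- the rows $b$, $b'$ and a new row $\lambda b+\mu b'$;
- three new columns $[b;b']^{-1}(\alpha_j,\beta_j)^\top$.

Here $\lambda,\mu,\alpha_j,\beta_j$ are fresh parameters, and we call $(b,b')$ the *generating pair*. If $c$ is an existing column with $bc$ and $b'c$ constant, the *block on $(b,b')$ through $c$* uses $c$ and only two new columns. In both cases all entries of the block are constant. Blocks on a pair of columns are defined by transposition.

**Core.** Start with

$$u_1=(t,\gamma_1),\quad u_0=(p,q),\quad v_1=(1,0)^\top,\quad v_0=(0,1)^\top .$$

Add the block $F_1$ on $(u_1,u_0)$ through $v_0$, and the block $F_0$ on $(v_1,v_0)$ through $u_0$. The result is a $5\times5$ matrix. Its description is symmetric under transposition, which exchanges $u_i$ with $v_i$, $p$ with $\gamma_1$, and $F_0$ with $F_1$.

**Amplifier.** For $k=2,3,4,5$, let $v^{(k)}$ be $v_0$ if $k$ is odd and $v_1$ if $k$ is even. Let $c_k$ be a column that was new in $F_{k-2}$. Then $u_0c_k$ is an entry of $F_{k-2}$, so it is constant. With fresh parameters $\gamma_k,\nu_k,\lambda_k,\mu_k$, add rows $u_k$ and $w_k$ defined by

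$$w_k=\lambda_ku_k+\mu_ku_{k-1},\qquad u_kv^{(k)}=\gamma_k,\qquad w_kc_k=\nu_k. \tag{2}$$

Step 2 shows that (2) has a unique solution. Then add three blocks:

- $H_k$ on $(u_k,u_{k-1})$, with $w_k$ as its third row;
- $F_k$ on $(u_k,u_0)$ through $v^{(k)}$;
- $K_k$ on $(w_k,u_0)$ through $c_k$.

Each value of $k$ adds 4 rows and 7 columns.

**Mirror.** Attach the transposed amplifier to the same core, with fresh parameters. Write $H_5'$ for the counterpart of $H_5$. There are now 26 blocks, $5+16+28=49$ rows, and 49 columns.

Finally, give $H_5$ further new columns until it has $n-46$, and give $H_5'$ further new rows until it has $m-46$. Call the resulting $m\times n$ matrix $L(\theta,t)$. Every row and every column belongs to a block.

The initial four vectors carry three parameters, and every other row or column carries two. The total is $3+2(m+n-4)=d-1$.

**Genericity.** In each block, the coefficients $\lambda,\mu$ and the block entries along the generating pair are algebraically independent. So each block ranges over a Zariski dense set of rank-two matrices.

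Let $\Theta$ be the nonempty Zariski open set on which all $2\times2$ minors of all blocks are nonzero, as are the finitely many constant denominators and leading coefficients used in Step 2 and its transpose. We write $O(t^j)$ for $t^j$ times a rational function of $(\theta,1/t)$ that is regular on $\Theta\times\{0\}$.

### Step 2: growth rates

By (2), $u_k=(x_k,\gamma_k)$ for odd $k$ and $u_k=(\gamma_k,x_k)$ for even $k$, where $x_1=t$.

For $k=2$, the column $c_2=(\alpha,\beta)^\top$ is constant, and (2) reads

$$(\lambda_2\gamma_2+\mu_2t)\alpha+(\lambda_2x_2+\mu_2\gamma_1)\beta=\nu_2 .$$

So $x_2$ is affine in $t$, with slope $-\mu_2\alpha/(\lambda_2\beta)$.

For odd $k\ge3$, let $\alpha,\beta$ be the parameters of $c_k$. Then

$$c_k=\frac{(q\alpha-\gamma_{k-2}\beta,\ \ \beta x_{k-2}-p\alpha)^\top}{qx_{k-2}-p\gamma_{k-2}},$$

and (2) becomes

$$(\lambda_kx_k+\mu_k\gamma_{k-1})(q\alpha-\gamma_{k-2}\beta)+(\lambda_k\gamma_k+\mu_kx_{k-1})(\beta x_{k-2}-p\alpha)=\nu_k(qx_{k-2}-p\gamma_{k-2}).$$

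For $k=4$, the same equation holds with $p$ and $q$ exchanged. The coefficients of $x_k$ and of $x_{k-1}x_{k-2}$ are nonzero constants. Hence $x_k$ is a uniquely determined polynomial in $t$, and $\deg x_k=\deg x_{k-1}+\deg x_{k-2}$. Thus

$$(\deg x_1,\dots,\deg x_5)=(1,1,2,3,5).$$

The determinants of $[u_k;u_0]$ and $[w_k;u_0]$ have degree $\deg x_k$. Cancellation is possible only for $w_2$, where the leading coefficient is $\mu_2(p\alpha+q\beta)/\beta\neq0$. The determinant of $[u_k;u_{k-1}]$ has degree $\deg x_k+\deg x_{k-1}$. In each case no entry has larger degree than the determinant, so the inverse is $O(1)$.

Every column of the core and the amplifier is therefore a combination of $v_1,v_0$ with $O(1)$ coefficients. By symmetry, every row of the mirror is a combination of $u_1,u_0$ with $O(1)$ coefficients. Every other row is either constant or a constant combination of $u_0,\dots,u_5$. So every row of $L$ has the form

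$$u=a\,u_5+b\,u_4+\big(O(t^2),\,O(t)\big),\qquad a,b\text{ constant}.$$

Put $P=[u_5;u_4]$. Then

$$P^{-1}=\frac1{x_4x_5-\gamma_4\gamma_5}\begin{pmatrix}x_4&-\gamma_5\\-\gamma_4&x_5\end{pmatrix},$$

and the denominator has degree 8. It follows that

$$uP^{-1}=(a,b)+O(t^{-2}),\qquad u_0P^{-1}=O(t^{-3}),\qquad u_2P^{-1}=(0,\omega)\,t^{-2}+O(t^{-3}), \tag{3}$$

where $\omega\ne0$ is the ratio of the leading coefficients of $x_2$ and $x_4$.

The columns of $H_5$ are $P^{-1}(\alpha_j,\beta_j)^\top$. By (3), every entry of $L$ in one of these columns is a constant plus $O(t^{-2})$. By symmetry, the same holds in every row of $H_5'$. Let $e_*$ be the position in row $u_2$ and the first column of $H_5$. Its entry is $\omega\beta_1t^{-2}+O(t^{-3})$, with $\omega\beta_1\ne0$.

### Step 3: the pattern

Let $\Pi$ be the $3\times3$ set of positions given by the rows of $F_2$ and the first three columns of $H_5$. Its rows include $u_0$ and $u_2$, so $e_*\in\Pi$.

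Let $\Omega_{\min}$ be the union of $\Pi$ and all blocks. Let $\Omega_{\max}\supset\Omega_{\min}$ be the union of all blocks, all positions in the columns of $H_5$, and all positions in the rows of $H_5'$.

The complement of $\Omega_{\max}$ lies in a $46\times46$ submatrix. On the other hand,

$$|\Omega_{\min}|\le 9+24\cdot9+3(n-46)+3(m-46)=3(m+n)-51,$$

so the complement of $\Omega_{\min}$ has more than $(m-3)(n-3)$ elements. For each $s$ with $46^2\le s\le(m-3)(n-3)$, we can thus choose $\Omega$ between $\Omega_{\min}$ and $\Omega_{\max}$ whose complement $T$ has size $s$. By Step 2,

$$L(\theta,1/\varepsilon)_\Omega=f(\theta)+\varepsilon^2g(\theta,\varepsilon),$$

with $f$ and $g$ rational and regular on $\Theta$ and $\Theta\times\{0\}$, respectively. This proves condition i.

### Step 4: exhaustiveness

Each parameter is either a block entry or one of the coefficients $\lambda,\mu$ of a block. By Cramer's rule, the latter are ratios of $2\times2$ minors of that block. So there is a rational function $\vartheta$ of the block entries, regular on $f(\Theta)$, with $\vartheta(f(\theta))=\theta$.

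Let $L_\ell\in\mathcal D_2$ with $(L_\ell)_\Omega\to f(\theta_0)$. For large $\ell$, all $2\times2$ minors of the blocks of $L_\ell$ are nonzero. Put $\theta_\ell=\vartheta(L_\ell)$, so that $\theta_\ell\to\theta_0$. Let $t_\ell$ be the entry of $L_\ell$ in position $(u_1,v_1)$.

Factor $L_\ell$ so that $v_1,v_0$ are the standard basis. This is possible because they are independent columns of $F_0$. In every block, the generating pair is independent, so the other rows and columns of the block satisfy the formulas of Step 1 with parameters $\theta_\ell$. The equations (2) hold as well, and by Step 2 they determine $u_k$.

Induction along the construction, applied to the transpose for the mirror, now gives $L_\ell=L(\theta_\ell,t_\ell)$.

By (3), the entries of $f(\theta_0)$ in row $u_0$ of $\Pi$ vanish. The vectors $(\alpha_j,\beta_j)$ of the first two columns of $H_5$ converge to independent vectors. Hence $u_0P^{-1}\to0$ along the sequence.

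Suppose that a subsequence of $t_\ell$ is bounded. Then $P$ is bounded along it, since $P$ is polynomial in $t$ with coefficients regular at $\theta_0$. This gives $u_0=(u_0P^{-1})P\to0$. But $(p,q)\ne0$ at $\theta_0$, because the minors of $F_0$ are nonzero. So $|t_\ell|\to\infty$, and condition ii holds with $\varepsilon_\ell=1/t_\ell$.

### Step 5: arbitrary rank

For general $r$, carry out Steps 1–4 in size $m'\times n'$, where $m'=m-r+2$ and $n'=n-r+2$. Both are at least 49, and $(m'-3)(n'-3)=(m-r-1)(n-r-1)$. Add $r-2$ rows and $r-2$ columns by setting

$$\tilde L=\begin{pmatrix}L+B_1E^{-1}B_2&B_1\\B_2&E\end{pmatrix}.$$

The entries of $B_1,B_2,E$ are fresh parameters, and $E$ is invertible. The number of parameters becomes

$$2(m'+n')-5+(r-2)(m'+n')+(r-2)^2=r(m+n-r)-1 .$$

Keep $T$ unchanged, so that $\Omega$ contains the added rows and columns. Redefine $\theta,\Theta,f,g$ accordingly.

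A matrix with invertible corner $E$ has rank at most $r$ exactly when its Schur complement has rank at most two. The observed entries of that complement are continuous functions of the observed entries of the matrix. So conditions i and ii carry over.

Extend every block by the added rows and columns, and let $\Lambda\subset\Omega$ be the union of the extended blocks. It contains every position in the added rows and columns. Each extended block has constant entries and ranges over a Zariski dense set of rank-$r$ matrices. Shrink $\Theta$ so that all $r\times r$ minors of all extended blocks are nonzero.

### Step 6: transversality and dependence

The parameters $\theta$ are regular rational functions of $f(\theta)_\Lambda$: read off $B_1,B_2,E$, take the Schur complement, and apply $\vartheta$. Hence $[J_f]_\Lambda$ has rank $d-1$.

The map $g$ vanishes on $\Lambda$, while $g(\theta,0)_{e_*}\ne0$. So $[\,J_f\ \ g(\cdot,0)\,]$ has rank $d$ already on the rows indexed by $\Lambda^+=\Lambda\cup\Pi$. This proves condition iii.

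For the first part of condition iv, there is nothing more to prove if $e\notin\Lambda$. If $e\in\Lambda$, then $e$ lies in an $(r+1)\times(r+1)$ submatrix of an extended block. That submatrix has determinant zero, and the cofactor of $e$ is nonzero. So $f_e$, and with it $\theta$, is a regular rational function of $f_{\Lambda\setminus e}$. Therefore $\operatorname{rank}[J_f]_{\Omega\setminus e}=d-1$.

For the second part, note that $\partial_\theta\Phi\to J_f$ and $(2\varepsilon)^{-1}\partial_\varepsilon\Phi\to g(\cdot,0)$ as $\varepsilon\to0$. So $\Phi_{\Lambda^+}$ has Jacobian rank $d$ for small $\varepsilon\ne0$. By condition i, $\dim\pi_{\Lambda^+}\mathcal D_r=d$.

Every $e\in\Lambda^+$ lies in an $(r+1)\times(r+1)$ submatrix contained in $\Lambda^+$. For $e\in\Pi$, take $\Pi$ extended by the added rows and columns. Outside a subset of $\mathcal D_r$ of smaller dimension, the cofactor of $e$ in this submatrix is nonzero, and the entry $e$ is then a rational function of the entries in $\Lambda^+\setminus e$.

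Thus deleting any one position from $\Lambda^+$ leaves the dimension of the projection equal to $d$. Since $\Lambda^+\subset\Omega$, we obtain $\dim\pi_{\Omega\setminus e}\mathcal D_r=d$ for every $e\in\Omega$.

All of Assumption 4.2 holds, and Theorem 4.3 gives the remaining assertion. ∎
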